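\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{Diffusion from Directed Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor search returns a directed graph, in which every data point links to the $k$ points closest to it. PageRank, diffusion embeddings and hitting times on this graph are all determined by its random walk. The walk is not reversible, so the variational theory of graph Laplacians does not apply. Its continuum limit has been established only for $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, where $n$ is the sample size and $d$ is the dimension. Even there, the convergence of its stationary distribution rests on an equicontinuity conjecture of Hashimoto, Sun and Jaakkola.

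We prove the continuum limit for $k\gg\log n$ when $d\ge3$, and for $k\gg\log^3n$ when $d=2$. For samples from a positive $C^2$ density $p$ on the flat torus, the walk converges to a diffusion, the eigenvalues and eigenvectors of the non-symmetric Laplacian converge, and the rescaled stationary distribution converges uniformly to a multiple of $p^{1+2/d}$. For $d\geq 3$, the last statement holds if and only if $k/\log n\to\infty$. On general domains we prove the conjectured equicontinuity for nearest neighbor graphs, away from the boundary.

At these degrees the graph Laplacian of a smooth function is dominated by noise. We remove the noise by correcting the function at a sequence of scales, and we show that the corrections leave the limiting drift unchanged.
\end{abstract}

\section{Introduction}
Graph-based learning replaces a point cloud by a neighborhood graph and studies the data through a random walk on that graph. To know what such a method computes, one needs to know what the walk becomes as the sample grows.

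The most common choice is the $k$-nearest neighbor ($k$NN) graph. It is directed, since $y$ can be among the nearest neighbors of $x$ while $x$ is not among those of $y$. If the directions are discarded, the walk is reversible, and its limit is well understood down to $k\gg\log n$, the order at which the graph becomes connected \cite{CGT}. Discarding the directions changes the limit, however. The stationary probability of a vertex becomes proportional to its degree, which is close to $k$ everywhere. The directed walk prefers dense regions, and this is why PageRank on a $k$NN graph is informative.

Much less is known about the directed walk. Ting, Huang and Jordan \cite{THJ} and Hashimoto, Sun and Jaakkola \cite{HSJ} identify its limit when
\begin{equation}\label{eq:dense}
k\gg n^{2/(d+2)}(\log n)^{d/(d+2)} .
\end{equation}
In the plane this requires more than $\sqrt n$ neighbors. Hashimoto et al.\ also show that the stationary distribution $\pi_n$ converges to a power of the density, provided that the functions $n\pi_n$ are equicontinuous. They conjecture that this proviso always holds, and they observe that their formula remains accurate in simulations with $k$ as small as $\log n$. The problem we address is whether the continuum limit really holds in this sparse regime.

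We obtain the following results for $k\gg\log n$ in dimension $d\ge3$, and for $k\gg\log^3n$ in dimension two.
\begin{itemize}
\item On the torus, the directed walk and its resolvent converge to those of a diffusion, for almost every sample and every choice of starting points (Theorem \ref{thm:walk}).
\item The eigenvalues and eigenvectors of the non-symmetric graph Laplacian converge (Theorem \ref{thm:spectrum}).
\item The stationary distribution converges uniformly on the torus, and it is equicontinuous in the interior of any domain (Theorem \ref{thm:pi}).
\item Uniform convergence of the stationary distribution fails whenever $k=O(\log n)$, so the degree condition is sharp for $d\ge3$ (Theorem \ref{thm:sharp}).
\end{itemize}

Sections \ref{sec:walks} and \ref{sec:knn} introduce the walk and the sampling model. Section \ref{sec:outline} explains why the usual arguments stop at \eqref{eq:dense} and outlines ours. Sections \ref{sec:analysis} and \ref{sec:using} contain the convergence theorems, Section \ref{sec:sharp} proves sharpness, and Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

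\subsection{Relations to other work}

\subsubsection*{Related work on limits of neighborhood graphs}
\begin{itemize}
\item \textbf{Directed graphs.} The results of \cite{THJ,HSJ} compare a single step of the walk with a diffusion, which requires \eqref{eq:dense}. The same condition appears in the analysis of hitting times in \cite{HSJ2} and in the proposal of von Luxburg and Alamgir \cite{LA} for estimating a density from a $k$NN graph. Yuan, Calder and Osting \cite{YCO} obtain a continuum limit for PageRank in a different directed model, also from pointwise consistency.
\item \textbf{Symmetric graphs.} Spectral convergence near the connectivity threshold is known for radius graphs and symmetrized $k$NN graphs \cite{CGT}, as are heat kernel bounds \cite{GTG}. For radius graphs on homogeneous samples, Armstrong and Venkatraman \cite{AV} reach the percolation threshold. These arguments use reversibility.
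\end{itemize}

\subsubsection*{Related work on random walks in random environments}
Bricmont and Kupiainen \cite{BK} proved by renormalization that small, stationary, isotropic random perturbations of simple random walk are diffusive for $d\ge3$. See also \cite{SZ,BZ}, and \cite{F} for the invariant measure. We owe to this literature the strategy of working scale by scale, and the observation that a random drift weakens with the scale when $d\geq3$. Its theorems do not cover our setting. A non-uniform sample is neither stationary nor isotropic, and the departure from isotropy is exactly the quantity we need to compute.

Our proof also borrows the perturbed test function method \cite{Ev,EK}, Newton iteration with smoothing \cite{Mo}, and the use of local sensitivity bounds to control fluctuations \cite{GO}. Fixing expectations by counterterms while estimating fluctuations through derivatives in the noise is an idea from singular stochastic PDE \cite{LOTT}.

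\section{Random Walks on Directed Graphs}\label{sec:walks}
Let $X$ be a finite directed graph in which every vertex has $k$ outgoing edges. The walk moves along a uniformly chosen outgoing edge, so its transition operator is $Pu(x)=k^{-1}\sum_{x\to y}u(y)$. A probability vector $\pi$ is \emph{stationary} if
\begin{equation}\label{eq:stationary}
\pi(y)=\frac1k\sum_{x\to y}\pi(x)\qquad\text{for all }y.
\end{equation}
We call any positive multiple $L$ of $P-I$ a \emph{Laplacian}.

Suppose that every vertex is also joined to a ground at voltage zero by an edge of weight $\rho>0$. The voltage produced by a source $g$ is then the resolvent $(\rho-L)^{-1}g$. The rows of $\rho(\rho-L)^{-1}$ are the personalized PageRank vectors of the graph.

\begin{lemma}\label{lem:ground}
For all $u,g:X\to\R$, we have $\|u-(\rho-L)^{-1}g\|_\infty\le\rho^{-1}\|(\rho-L)u-g\|_\infty$.
\end{lemma}
\begin{proof}
Write $L=c(P-I)$. The operator $cP/(c+\rho)$ is a contraction in $\ell_\infty$. Summing its Neumann series gives $\|(\rho-L)^{-1}\|_{\infty\to\infty}\le1/\rho$.
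\end{proof}

Bhattacharjee et al.\ \cite{BCFO} use this contraction to prove convergence of grounded voltages for a fixed kernel, taking $u$ to be the continuum solution. The argument needs no symmetry. We will apply it to a corrected function $u$ that depends on the sample.

\section{Directed Nearest Neighbor Graphs over the Torus}\label{sec:knn}
Let $d\ge2$, let $\TT=\R^d/\mathbb Z^d$, and let $p$ be a positive $C^2$ probability density on $\TT$. Let $x_1,x_2,\dots$ be drawn independently from $p$, and put $X_n=\{x_1,\dots,x_n\}$.

\begin{definition}[Directed $k$NN graph]
Let $k=k_n\geq2$. We draw an edge $x\to y$ if $y$ is one of the $k$ points of $X_n$ closest to $x$, counting $x$ itself. With $P_n$ the transition operator and $\omega_d$ the volume of the unit ball, we set
\[
\eps=\Big(\frac{k}{n\omega_d}\Big)^{1/d},\qquad L_n=\frac{2(d+2)}{\eps^2}(P_n-I).
\]
\end{definition}
The loops are a convenience. Removing them leaves the stationary distributions unchanged, and multiplies $L_n$ by a factor that tends to one as $k\to\infty$. Our assumption on the degree is
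\begin{equation}\label{eq:degree}
\frac kn\to0\quad\text{and}\quad\gamma\to0,\qquad\text{where}\quad
\gamma^2=\begin{cases}(\log n)/k,&d\ge3,\\(\log n)^3/k,&d=2.\end{cases}
\end{equation}

\paragraph{Scaling of a single step}
The neighbors of $x$ fill a ball of radius about $r(x)=\eps p(x)^{-1/d}$. A point drawn from $p$ in this ball has mean displacement about $r^2\nabla\log p/(d+2)$ and covariance about $r^2I/(d+2)$. This leads to the limit operator of \cite{THJ,HSJ},
\[
\cL f=p^{-2/d}\big(\Delta f+2\nabla\log p\cdot\nabla f\big).
\]
By Schauder theory, $\cL$ generates a Feller diffusion on $\TT$, its resolvent is compact on $C(\TT)$, and $C^3(\TT)$ is a core. It is self-adjoint with respect to $p^{2+2/d}dx$.

\section{Outlining the method and comparing to existing arguments}\label{sec:outline}

\subsection{Pointwise consistency and energy methods}
\paragraph{Limitations of pointwise consistency}
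The average displacement to the $k$ neighbors has sampling error of order $\eps/\sqrt k$. Hence $L_nf-\cL f$ contains a random drift of order $1/(\eps\sqrt k)$. Condition \eqref{eq:dense} says that this drift is uniformly small. For logarithmic $k$ it is larger than the true drift by a power of $n$. Calder, Slep\v cev and Thorpe \cite[Remark 2.8]{CST} describe the same obstacle for radius graphs.

\paragraph{Limitations of energy methods}
On a symmetric graph the random drift is harmless, because the Dirichlet energy converges without pointwise consistency. In the $k$NN graph, a fraction of order $k^{-1/2}$ of the edges have no reverse edge. The true drift corresponds to an imbalance of order only $\eps$. We therefore cannot treat the directed graph as a bounded drift added to its symmetrization.

\subsection{Correcting test functions scale by scale}
We first bring the Laplacian into the form $\Delta+V_0$, where $V_0$ is a local random operator that is small at the scale $\eps$. Let $S$ be a smoothing operator at a larger scale, and let $G$ be the local operator with $\Delta G=I-S$. Then
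\begin{equation}\label{eq:newton}
(\Delta+V)(I-GV)=\Delta+SV-VGV .
\end{equation}
Correcting a test function by $I-GV$ thus replaces $V$ by a local average of $V$, up to a quadratic error. We repeat this step until the scale is nearly macroscopic.

\paragraph{Controlling the noise}
At scale $R$, one sample point changes the normalized operator by $O(k^{-1}(\eps/R)^{d-1})$, and about $k(R/\eps)^d$ points matter. The variance is therefore $O(k^{-1}(\eps/R)^{d-2})$. It decreases with $R$ for $d\ge3$ and stays constant for $d=2$, which accounts for the two cases in \eqref{eq:degree}.

\paragraph{Controlling the mean}
The quadratic errors are much larger than the true drift, and their expectations could change the limit. For a constant density these expected drifts vanish by symmetry. We interpolate between $p$ and a constant, and bound the rate of change along the way. During the interpolation we prescribe the expected drift at every scale by a counterterm. The counterterms vanish at both ends, and they prevent errors in the mean from being amplified at later scales.

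\section{Analysis of the directed walk}\label{sec:analysis}
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. An operator has \emph{reach} $R$ if its value at $x$ depends only on its argument in the ball $B(x,R)$. We write
\[
[f]_R=R^{-1}\|\nabla f\|_\infty+\|D^2f\|_\infty+R\|D^3f\|_\infty .
\]

\subsection{Existence of corrected test functions}
The following proposition is our main estimate. It is proved in Appendix \ref{app:main}.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:degree}. There are constants $M\geq16$ and $C$ with the following property. For every sufficiently small $\theta>0$ there are a constant $C_\theta$, scales $R_j=M^jR_0$ with $\eps\le R_0\le C_\theta\eps$, and numbers $\bar v_j$ satisfying
\[
\sum_{j:R_j\le t}\bar v_j\le C(\theta+t)\qquad(0<t\le1/100,\ n\text{ large}),
\]
such that w.o.p.\ there are linear operators $\Phi_j,V_j$ on $C^3(\TT)$ of reach $R_j$, for all $R_j\le1/100$, with:
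\begin{enumerate}
\item $p^{2/d}L_n\Phi_jf=\Delta f+V_jf$ on $X_n$.
\item $\|V_jf\|_\infty\le\bar v_j[f]_{R_j}$ and $\|\Phi_jf-f\|_\infty\le C_\theta R_j^2[f]_{R_j}$.
\item For some index $J$, $\ \|\Phi_Jf-f\|_\infty+\|V_Jf-2\nabla\log p\cdot\nabla f\|_\infty\le o(1)\|f\|_{C^3}$, where the factor $o(1)$ is deterministic.
\end{enumerate}
\end{proposition}

\subsection{Convergence of the resolvent and of the walk}
\begin{theorem}\label{thm:walk}
Assume \eqref{eq:degree}. For almost every sample, the following hold.
\begin{enumerate}
\item For every $\rho>0$ and $g\in C(\TT)$,
\[
\max_{X_n}\big|(\rho-L_n)^{-1}g-(\rho-\cL)^{-1}g\big|\to0 .
\]
\item Let $Z^n$ be the walk started at $z_n\in X_n$, where $z_n\to z$. Then $t\mapsto Z^n_{\lfloor2(d+2)t/\eps^2\rfloor}$ converges in law, in the Skorokhod topology, to the diffusion with generator $\cL$ started at $z$.
\end{enumerate}
\end{theorem}
\begin{proof}
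By Borel--Cantelli, the conclusions of Proposition \ref{prop:main} hold for all large $n$. For every $f\in C^3$, the functions $u_n=\Phi_Jf$ then satisfy
\begin{equation}\label{eq:graphconv}
\max_{X_n}|u_n-f|+\max_{X_n}|L_nu_n-\cL f|\to0 .
\end{equation}
Lemma \ref{lem:ground} gives the first claim for $g=(\rho-\cL)f$. These functions are dense in $C(\TT)$ and both resolvents have norm at most $1/\rho$, so the claim holds for every $g$. Condition \eqref{eq:graphconv} on a core is the Trotter--Kurtz criterion for convergence of Markov chains to a Feller process \cite[Theorems 1.6.5 and 4.2.12]{EK}. This gives the second claim.
\end{proof}

\section{Embedding and ranking using the directed walk}\label{sec:using}
Theorem \ref{thm:walk} tests the walk against continuous functions. It does not exclude spurious eigenvectors, or a stationary distribution that oscillates at small scales. The intermediate scales in Proposition \ref{prop:main} exclude both. The proofs are in Appendix \ref{app:using}.

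\subsection{Convergence of the spectrum}
\begin{theorem}\label{thm:spectrum}
Assume \eqref{eq:degree}. Let $O\subset\mathbb C$ be a bounded open set whose boundary contains no eigenvalue of $\cL$. Almost surely, for all large $n$, the operators $L_n$ and $\cL$ have the same number of eigenvalues in $O$, counted with algebraic multiplicity. Every corresponding eigenvector of $L_n$ with sup norm one lies within uniform distance $o(1)$ of the span of the corresponding eigenfunctions of $\cL$.
\end{theorem}

\subsection{Convergence of the stationary distribution}
\begin{theorem}\label{thm:pi}
Assume \eqref{eq:degree}, and let $\pi_n$ be any stationary distribution of the directed $k$NN graph.
\begin{enumerate}
\item On the torus, almost surely,
\[
\max_{x\in X_n}\bigg|n\pi_n(x)-\frac{p(x)^{1+2/d}}{\int p^{2+2/d}}\bigg|\to0 .
\]
\item Suppose instead that the sample is drawn from any density on $\R^d$ that is positive and $C^2$ on an open set $U$. Almost surely, for every compact $U'\subset U$, the functions $n\pi_n$ are uniformly bounded on $U'$, and
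\[
\lim_{s\to0}\ \limsup_{n\to\infty}\ \max_{x,y\in X_n\cap U',\ |x-y|\le s}|n\pi_n(x)-n\pi_n(y)|=0 .
\]
\end{enumerate}
\end{theorem}

The first part shows that the estimator $(n\pi_n)^{d/(d+2)}$ of \cite{HSJ} converges uniformly to a multiple of $p$. The second part is the equicontinuity conjectured there, for $k$NN graphs and away from the boundary, with \eqref{eq:degree} in place of \eqref{eq:dense}.

\section{A note on the sharpness of the degree}\label{sec:sharp}
\begin{theorem}\label{thm:sharp}
Suppose that $k\le C_0\log n$ along a subsequence. Then there is no positive continuous $F$ on $\TT$ such that $\max_{X_n}|n\pi_n-F|\to0$ in probability.
\end{theorem}
\begin{proof}
The longest edge tends to zero. By \eqref{eq:stationary}, uniform convergence would therefore force every in-degree to be $(1+o(1))k$. We show that some in-degree is at most $(1-c)k$. We may assume that $k$ is constant or that $k\to\infty$, and we first take a Poisson sample of intensity $np$.

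Fix $z$, put $r=r(z)$, and let $0<c<1/10$. Let $E_z$ be the event that some sample point $y\in B(z,cr)$ has two properties: the ball $B(y,(1-c)r)$ contains at most $(1-c)k$ points, and every open ball of radius $(1-c)r$ with $y$ on its boundary contains at least $k$ points. If $|x-y|\ge(1-c)r$, then $B(x,|x-y|)$ contains a ball of the second kind, so $x\not\to y$. On $E_z$, the in-degree of $y$ is thus at most $(1-c)k$.

If $k$ is constant, $\Pr(E_z)$ is bounded below. Indeed, it suffices that $B(z,r)$ contain a single point, close to $z$, and that the annulus $r<|x-z|<3r$ be densely filled. If $k\to\infty$, multiply the intensity in this annulus by $1+s$. For $c$ small in terms of $s$, the law of large numbers gives $E_z$ probability $1-o(1)$ under the new law. The relative entropy of the change is $O(s^2k)$, so $\Pr(E_z)\ge\exp(-Cs^2k-C)\ge n^{-1/2}$ for small $s$.

The event $E_z$ depends only on $B(z,3r)$, and there are order $n/k$ disjoint balls of this form. Hence some $E_z$ occurs w.o.p. Conditioning on the sample size being $n$ increases the failure probability by a factor $O(\sqrt n)$.
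\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
The random walk on the directed $k$NN graph has its expected continuum limit at degrees far below those at which a single step resembles a diffusion. For $d\ge3$ and $k=o(n)$, its stationary distribution converges uniformly exactly when $k/\log n\to\infty$.

Three questions remain. In the plane, our results leave a gap between $\log n$ and $\log^3n$. On a domain with boundary, we prove interior equicontinuity but do not identify the reflection, so we identify the limit only on the torus. Finally, our theorems give no rates of convergence.

\appendix

\section{Preliminary estimates}
We work with a Poisson sample $\eta$ of intensity $np$, where $p$ need not integrate to one. When it does, conditioning on $|\eta|=n$ costs a factor $O(\sqrt n)$. Statements that hold w.o.p.\ therefore transfer to $X_n$. We write $D_yF(\eta)=F(\eta\cup\{y\})-F(\eta)$.

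\begin{lemma}\label{lem:poisson}
Let $\eta,\eta'$ be independent copies of a diffuse Poisson process of total mass $m$.
\begin{enumerate}
\item If $|D_yF|\le s$ everywhere, then $\operatorname{Var}F\le ms^2$, and $\Pr(|F-\E F|>u)\le2e^{-u^2/(4ms^2)}$ for $0<u\le ms$.
\item If the mixed differences $D_yD'_{y'}F$ of $F(\cdot,\cdot)$, taken in its two arguments, are everywhere bounded by $s$, then $|\E F(\eta,\eta)-\E F(\eta,\eta')|\le3ms$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part consists of the Poincar\'e and deviation inequalities of \cite{Wu}. For the second, split the space into cells of mass $m_i\le1$, and replace $\eta'$ by $\eta$ one cell at a time. Let $\xi,\xi'$ be the two configurations in the current cell. By their exchangeability, the replacement changes the expectation by
\[
\tfrac12\E\big[F(\xi,\xi)-F(\xi,\xi')-F(\xi',\xi)+F(\xi',\xi')\big],
\]
where the other cells are suppressed. This is at most $\frac s2\E(|\xi|+|\xi'|)^2\le3m_is$ in absolute value.
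\end{proof}

Next we extend $P_n$ to all starting points. Let $\bar r=2\eps(\min p)^{-1/d}$. For any $x\in\TT$, put
\[
Pu(x)=u(x)+\frac1k\sum_y\big(u(y)-u(x)\big),
\]
where $y$ runs over those of the $k$ sample points nearest to $x$ that lie in $B(x,\bar r)$. Ties share their weight equally. Let $q_r$ be the uniform density on $B(0,r)$, and put
\[
Qu(x)=(q_{r(x)}*u)(x),\qquad a(x)=2(d+2)/r(x)^2 .
\]

\begin{lemma}\label{lem:regular}
Let $h$ be a small fixed multiple of $\eps$. W.o.p.\ the $k$NN radius of every $x$ is $r(x)+O(h)$, so that $a(P-I)=p^{2/d}L_n$ on the sample. Moreover, for all $x,x'$ and all bounded $u$,
\[
|Pu(x)-Qu(x)|\le C\frac h\eps\osc u+C\sup_{|y-y'|\le h}|u(y)-u(y')|,\qquad
|Pu(x)-Pu(x')|\le C\frac{|x-x'|+h}{\eps}\osc u .
\]
Only the values of $u$ within distance $\bar r$ of $x$ or $x'$ enter these bounds.
\end{lemma}
\begin{proof}
Tile $\TT$ by cubes of diameter between $h/2$ and $h$. Each has expected count of order $k\gg\log n$. By Chernoff's bound, w.o.p.\ every count is within a factor $1\pm h/\eps$ of its mean. On this event a spherical shell of radius at most $\bar r$ and width $s$ contains at most $Ck(s+h)/\eps$ points. This gives the radius estimate and the second inequality. The first follows by comparing the sum with the integral cube by cube.
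\end{proof}

The density $q_r*q_r$ is Lipschitz and vanishes to order $(d+1)/2>1$ at the edge of its support, so its Fisher information is $C/r^2$. Stam's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:stam}
\|\nabla q_r^{*m}\|_{L^1}\le C/(r\sqrt m)\qquad(m\ge2).
\end{equation}

\begin{lemma}\label{lem:smooth}
Fix $m\ge3$ and $K\ge1$, and let $A$ be $P_n$ or its transpose. W.o.p., for every $g$ and $y$, the oscillation of $A^mg$ on $B(y,K\eps)$ is at most $CKm^{-1/2}\sup|g|$. The supremum may be restricted to $B(y,K\eps+m\bar r)$.
\end{lemma}
\begin{proof}
Let $|g|\le1$ and $F(z)=k^{-1}\sum_{|x-z|\le r(y)}g(x)$. Use the cubes of Lemma \ref{lem:regular}. Near $y$, both the in-neighbors and the out-neighbors of a vertex $z$ agree with the sample points in $B(z,r(y))$, up to $O(kh/\eps)$ points. Hence $Ag=F+O(h/\eps)$. Also $|F(z)-F(z')|\le C(|z-z'|+h)/\eps$. Comparing sums with integrals gives $A^mg=q_{r(y)}^{*(m-1)}*F+O_m(h/\eps)$. Now take $h/\eps$ small and apply \eqref{eq:stam}.
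\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
We choose the constants in the following order: a large ratio $M\ge16$, a small $\theta$, a large integer $T$, and a small value of $h/\eps$. Then $n\to\infty$. Constants $C$ depend only on $d$ and on the bounds and Lipschitz constant of $p$. Constants $C_M$ may also depend on $M$, and constants $C_\theta$ on all these choices. None depends on $n$ or on the scale.

\subsection{Scales and norms}
Put $R_0=(T+2)\bar r$ and $R_j=M^jR_0$. Set
\[
\Lambda=\log(1/\eps),\qquad\vartheta=\gamma^{1/2}+1/\Lambda,\qquad\ell=\vartheta/\Lambda,
\]
and let $J$ be the largest index with $R_J\le\ell$. For $j\le J$ define
\[
v_j=\theta2^{-j}+\frac{\vartheta^{1/2}}\Lambda,\qquad\sigma_j^2=\frac{M^{-j(d-2)}}k,\qquad\delta_j=\sigma_j\Big(\frac{\log n}\vartheta\Big)^{1/2}.
\]
We have $\vartheta\to0$ and $J\le\Lambda\le\log n$. Since $\ell\ge\Lambda^{-2}$, the number $2^{-J}$ is smaller than every power of $\ell$. Also $\delta_j\le\vartheta^{3/2}4^{-j}$ for $d\ge3$, and $\delta_j\le\vartheta^{1/2}\ell$ for $d=2$. Consequently, for large $n$ and uniformly in $j$,
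\begin{equation}\label{eq:scales}
\sum_{j\le J}v_j\le3\theta,\qquad\sum_{j\le J}\sigma_j^2\le2\ell,\qquad\delta_j+\ell=o(v_j),\qquad\delta_{J-1}+v_{J-1}^2=o(\ell).
\end{equation}

A \emph{test function} is a $C^1$ function $f$ together with a locally bounded Borel representative $\Delta f$ of its distributional Laplacian. We use H\"older norms that ignore distances below $h$:
\[
\|g\|_{j,U}=\sup_U|g|+\sup_{x,x'\in U}|g(x)-g(x')|\Big(\frac{R_j}{|x-x'|+h}\Big)^{1/2},\qquad
|f|_{j,U}=\frac{\sup_U|\nabla f|}{R_j}+\|\Delta f\|_{j,U}.
\]
We omit $U$ when $U=\TT$. Note that $R_j|f|_{j,U}$ increases with $j$.

An \emph{operator at scale $j$} is a linear map $V$ from test functions to bounded Borel functions such that $V1=0$ and $Vf(x)$ depends only on $f$ and on the sample in $B(x,R_j)$. Its local norm is
\[
\|V\|_{j,x}=\sup\big\{\|Vf\|_{j,B(x,R_j)}:\ |f|_{j,B(x,2R_j)}\le1\big\}.
\]
All our operators integrate $f$, $\nabla f$ and $\Delta f$ against finite measures, and their expectations are taken pointwise. By locality they act on polynomials, and we define their \emph{drift} and \emph{second moment} by
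\[
b(V)(x)=V[\,\cdot-x\,](x),\qquad A(V)(x)=V[(\cdot-x)\otimes(\cdot-x)](x).
\]
The definitions and the interior $C^{1,1/2}$ estimate for a bounded Laplacian give
\begin{equation}\label{eq:moments}
R_j\|b(V)\|_{j,B(x,R_j)}+|A(V)(x)|\le C\|V\|_{j,x},\qquad\|\beta\cdot\nabla\|_{j,x}\le CR_j\|\beta\|_{j,B(x,R_j)}.
\end{equation}

Let $\varphi$ be a smooth radial probability density supported in $B(0,1/2)$, and let $\varphi_R=R^{-d}\varphi(\cdot/R)$. Let $\Gamma$ be the radial fundamental solution of $\Delta$. By Newton's theorem, $\Gamma-\varphi_R*\Gamma$ is supported in $B(0,R/2)$. Its $L^1$ norm is $CR^2$, and that of its gradient is $CR$. Define
\[
S_jg=\varphi_{R_j}*g,\qquad G_jg=(\Gamma-\varphi_{R_j}*\Gamma)*g,\qquad\Delta G_jg=g-S_jg .
\]
Then $|G_jg|_{j,U}\le C\|g\|_{j,U'}$, where $U'$ is the $R_j/2$-neighborhood of $U$. Covering a ball at scale $j+1$ by balls at scale $j$, we obtain
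\begin{equation}\label{eq:product}
\|S_{j+1}V\|_{j+1,x}\le C_M\max_z\|V\|_{j,z},\qquad
\|VG_{j+1}V'\|_{j+1,x}\le C_M\max_z\|V\|_{j,z}\max_z\|V'\|_{j,z}.
\end{equation}
Here $z$ ranges over a deterministic set of at most $C_M$ points of $B(x,2R_{j+1})$. We write $S_{i,j}=S_j\cdots S_{i+1}$, with $S_{j,j}=I$. For $i<j$, the kernel of $S_{i,j}$ is supported in $B(0,0.55R_j)$, and its derivatives of order $m$ are $O(R_j^{-d-m})$.

\begin{lemma}\label{lem:taylor}
Let $i<j$, $|f|_{j,B(x,2R_j)}\le1$ and $\tilde f=S_if$. On $B(x,1.6R_j)$ we have $|\nabla\tilde f|\le R_j$, $|D^2\tilde f|\le C$ and
\[
|D^2\tilde f(z)-D^2\tilde f(z')|\le C(|z-z'|/R_j)^{1/2}.
\]
If $\Pi_z$ is the quadratic Taylor polynomial of $\tilde f$ at a point $z$ of this ball, then $|f-\Pi_z|_{i,B(z,2R_i)}\le C(R_i/R_j)^{1/2}$.
\end{lemma}
\begin{proof}
Let $f_s=\varphi_s*f$. Then $f_s-f_{2s}$ is the convolution of $\Delta f$ with $(\varphi_s-\varphi_{2s})*\Gamma$. This kernel is smooth and supported in $B(0,s)$. Its derivatives of order $m\geq1$ have integral zero and $L^1$ norm $Cs^{2-m}$. Therefore
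\[
|D^m(f_s-f_{2s})|\le Cs^{2-m}(s/R_j)^{1/2}\qquad(R_i\le s\le R_j/8).
\]
For $s$ of order $R_j$ we have $|D^mf_s|\le CR_j^{2-m}$. Summing over dyadic $s$ gives the stated bounds on $D^2\tilde f$, as well as $|D^3\tilde f|\le CR_i^{-1}(R_i/R_j)^{1/2}$. The same argument applied to $f-\tilde f=G_i\Delta f$ gives $|\nabla(f-\tilde f)|\le CR_i(R_i/R_j)^{1/2}$. Finally, $\Delta\Pi_z$ is an average of $\Delta f$ over $B(z,R_i)$, so $\|\Delta f-\Delta\Pi_z\|_{i,B(z,2R_i)}\le C(R_i/R_j)^{1/2}$.
\end{proof}

\subsection{The first scale}
The function $\kappa_r=2(d+2)r^{-2}(q_r*\Gamma-\Gamma)$ is a radial probability density on $B(0,r)$ with $\|\nabla\kappa_r\|_{L^1}\le C/r$. Put $Hg(x)=(\kappa_{r(x)}*g)(x)$. Then $a(Q-I)f=H\Delta f$ exactly. Define
\[
\psi=\frac{\Delta f-H\Delta f}a,\qquad\Phi_0f=f-\sum_{i=0}^{T-1}Q^i\psi,\qquad Wf=-aQ^T\psi+a(P-Q)\Phi_0f .
\]
The sum telescopes under $Q-I$, so
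\begin{equation}\label{eq:first}
a(P-I)\Phi_0=\Delta+W .
\end{equation}
The operator $W$ is at scale $0$.

\begin{lemma}\label{lem:first}
Given $\theta$, we can choose $T$ and $h/\eps$ so that the following hold for large $n$.
\begin{enumerate}
\item W.o.p.\ $\|W\|_{0,x}\le\theta/2$ for all $x$.
\item For every configuration, $\|W\|_{0,x}\le C_\theta$ and $\|D_yW\|_{0,x}\le C_\theta/k$. If the function $p$ used in $a,Q,H$ changes by at most $s$ on $B(x,2R_0)$, then $W$ changes by at most $C_\theta s$ in $\|\cdot\|_{0,x}$.
\item $|\E b(W)|\le C$. If $p$ is $C^2$, then $\E b(W)=2\nabla\log p+o(1)$ uniformly. If $p$ is constant, then $|\E A(W)|\le C/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|f|_{0,B(x,2R_0)}\le1$. The norm $\|\cdot\|_{0,U}$ is at most $C_\theta$ times the sup norm. The kernels $q_r$ and $\kappa_r$ are Lipschitz functions of $\log r$ with values in $L^1$. Adding a point changes the weights in $P$ by at most $2/k$ in total. Since $\Phi_0f$ has oscillation at most $C_T\eps^2$, these facts prove the second claim.

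For the first claim, freeze $r$ at $r(x)$ in the term $aQ^T\psi$, at a cost of $O(C_\theta\eps)$. This term becomes $(q_r^{*T}-q_r^{*T}*\kappa_r)*\Delta f$. By \eqref{eq:stam} it is bounded by $CT^{-1/2}$. Splitting $q_r^{*T}$ into two halves shows that its Lipschitz constant is at most $C/(T\eps)$. Since $R_0\le CT\eps$, its norm is at most $CT^{-1/4}$. We choose $T$ to make this less than $\theta/8$.

Next, $u=\Phi_0f$ satisfies $|u(y)-u(y')|\le C_T\eps^2((|y-y'|+h)/\eps)^{1/2}$. By Lemma \ref{lem:regular}, the function $g=a(P-Q)u$ obeys
\[
|g|\le C_T(h/\eps)^{1/2},\qquad|g(z)-g(z')|\le C_T(|z-z'|+h)/\eps .
\]
The geometric mean of these bounds gives $\|g\|_{0,B(x,R_0)}\le C_T(h/\eps)^{1/4}$. This is less than $\theta/8$ for small $h/\eps$.

For the third claim, $\psi=0$ when $f$ has degree at most two, so $Wf=a(P-Q)f$. The restriction to $B(x,\bar r)$ matters only with probability $e^{-ck}$. Given the distance $s$ from $x$ to the $(k+1)$st nearest point, the $k$ nearest points are independent draws from $p$ restricted to $B(x,s)$. Their mean displacement is $O(s^2)$, and it equals $s^2(\nabla\log p(x)+O(s))/(d+2)$ when $p$ is $C^2$. Since $s/r(x)\to1$, this gives the statements about $b(W)$. For constant $p$, the variable $k(s/r)^d$ has the Gamma law with shape $k+1$. Hence $\E s^2=r^2(1+O(1/k))$, which gives the statement about $A(W)$.
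\end{proof}

\subsection{The flow of operators}
We truncate the iteration \eqref{eq:newton} so that it is controlled for every configuration. Let $\zeta(s)=\min\{1,(2-s)_+\}$. For an operator $V$ at scale $j$, set
\[
\widehat V=\chi V,\qquad\chi=S_j\Big[x\mapsto\zeta\Big(v_j^{-1}\sup_{|z-x|<2R_j}\|V\|_{j,z}\Big)\Big].
\]
If $\|V\|_{j,z}\le v_j$ for all $z$, then $\widehat V=V$. If $\|V\|_{j,x}\ge2v_j$, then $\chi=0$ on $B(x,R_j)$. It follows that
\begin{equation}\label{eq:trunc}
\|\widehat V\|_{j,x}\le Cv_j,\qquad\|\widehat V-\widehat V'\|_{j,x}\le C\sup_{|z-x|\le4R_j}\|V-V'\|_{j,z}.
\end{equation}
For the second bound we may assume that $\|V\|_{j,x}<2v_j$, and then we write the difference as $(\chi-\chi')V+\chi'(V-V')$.

\begin{definition}[Flow]\label{def:flow}
Set $N_0=W$, and recursively
\[
V_j=\sum_{i\le j}S_{i,j}N_i,\qquad N_{j+1}=-\widehat V_jG_{j+1}\widehat V_j,\qquad\beta_j=\E b(N_j).
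\]
\end{definition}
Thus $V_{j+1}=S_{j+1}V_j+N_{j+1}$. The operator $\widehat V_j$ at $x$ depends on the sample and on $p$ only within distance $5R_j$. Since $R_{j+1}/2+6R_j\le R_{j+1}$, induction shows that $N_j$ and $V_j$ are operators at scale $j$, and that their dependence on $p$ has the same range.

We may therefore localize. To estimate the flow near a point $x_*$, clip $p$ to the interval $[p(x_*)-C\ell,p(x_*)+C\ell]$, with $C$ so large that $p$ is unchanged on $B(x_*,10\ell)$. We keep the same $\bar r$ and the same scales. \emph{Until the end of Section \ref{sec:induction} we accordingly assume that $p$ is Lipschitz with $\osc p\le C\ell$.}

Fix a base point $x_0$, and put
\[
p_t=(1-t)p(x_0)+tp,\qquad w_j(x)=\min\{|x-x_0|,\ell\}+R_j .
\]
Then $|\partial_tp_t|\le Cw_j(x)$ on $B(x,10R_j)$. Let $\eta_t$ be a Poisson sample of intensity $np_t$, with expectation $\E_t$. Let $W^t$ be the operator $W$ built from $p_t$.

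\begin{definition}[Interpolated flow]
Set $\widetilde N_0^t=W^t$, and recursively
\[
N_j^t=\widetilde N_j^t+\big(t\beta_j-\E_tb(\widetilde N_j^t)\big)\cdot\nabla,\qquad
V_j^t=\sum_{i\le j}S_{i,j}N_i^t,\qquad
\widetilde N_{j+1}^t=-\widehat V_j^tG_{j+1}\widehat V_j^t .
\]
\end{definition}
The counterterm is deterministic, and it enforces
\begin{equation}\label{eq:prescribed}
\E_tb(N_j^t)=t\beta_j .
\end{equation}
At $t=1$ the counterterms vanish by induction, and we recover Definition \ref{def:flow}. At $t=0$ the law of the sample and the whole construction are invariant under translations and point reflections. All expected drifts are then zero, so the counterterms vanish again.

By \eqref{eq:moments}, \eqref{eq:product} and \eqref{eq:trunc}, every configuration satisfies
\begin{equation}\label{eq:crude}
\|N_{j+1}^t\|_{j+1,x}\le C_Mv_j^2,\qquad\|V_j^t\|_{j,x}\le n^{C_M},\qquad\|V_j^t-V_j^{t'}\|_{j,x}\le n^{C_M}|t-t'| .
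\end{equation}
For the last two bounds, each of the at most $\log n$ steps multiplies the previous bound by $C_M$. In the last bound it also adds $C_\theta n|t-t'|$, because the laws of $\eta_t$ and $\eta_{t'}$ are within total variation distance $Cn|t-t'|$.

\subsection{The influence of one point}
\begin{lemma}\label{lem:influence}
Let $\iota_j=k^{-1}M^{-j(d-1)}$. For every configuration and all $t,x,y$, we have $\|D_yV_j^t\|_{j,x}\le C_\theta\iota_j$.
\end{lemma}
\begin{proof}
Let $m_j$ be the supremum of $\|D_yV_j^t\|_{j,x}/\iota_j$. The counterterms do not depend on the configuration, so \eqref{eq:product} and \eqref{eq:trunc} give $\|D_yN_{i+1}^t\|_{i+1,x}\le C_Mv_im_i\iota_i$.

Let $i<j$ and $|f|_{j,B(x,2R_j)}\le1$. The function $(D_yN_i^t)f$ vanishes outside $B(y,R_i)$. On $B(x,1.6R_j)$ it is bounded by $(R_j/R_i)\sup_z\|D_yN_i^t\|_{i,z}$. Averaging at scale $R_j$ gains a factor $C(R_i/R_j)^d$. Hence
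\[
\|S_{i,j}D_yN_i^t\|_{j,x}\le C(R_i/R_j)^{d-1}\sup_z\|D_yN_i^t\|_{i,z}.
\]
Summing over $i$ and using Lemma \ref{lem:first}, we get $m_j\le C_\theta+C_M\sum_{i<j}v_im_i$. Gronwall's inequality and \eqref{eq:scales} finish the proof.
\end{proof}

A ball of radius $R_j$ has Poisson mass of order $kM^{jd}$, and $kM^{jd}\iota_j^2=\sigma_j^2$. Since $\delta_j=o(1)$, Lemma \ref{lem:poisson} applies to
\[
F_j(z)=R_j\big|b(V_j^t)-\E_tb(V_j^t)\big|(z)+\big|A(V_j^t)-\E_tA(V_j^t)\big|(z)
\]
coordinate by coordinate, and gives $\Pr(F_j(z)>\delta_j)\le C\exp(-c_\theta\log n/\vartheta)$. The function $F_j$ is bounded by a power of $n$. Markov's inequality for the volume of $\{F_j>\delta_j\}$ then shows that
\begin{equation}\label{eq:average}
\text{w.o.p.\ the average of $F_j$ over every ball of radius at least $R_j$ is at most $2\delta_j$.}
\end{equation}

\begin{lemma}\label{lem:homog}
For $j\le J$, we have $|\E_0A(V_j^0)|\le C_\theta\ell$.
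\end{lemma}
\begin{proof}
By symmetry, the expected drifts vanish and the expected second moments are constant in space. Hence $\E_0A(V_j^0)=\sum_{i\le j}\E_0A(N_i^0)$. The term $i=0$ is $O(1/k)$ by Lemma \ref{lem:first}. For the other terms, let $\Pi$ be a quadratic monomial centered at $x$, and put
\[
F(\eta,\eta')=\big(\widehat V_i^0(\eta)\,G_{i+1}\widehat V_i^0(\eta')\,\Pi\big)(x).
\]
By the same symmetries, $\E_0\widehat V_i^0\Pi$ is a constant function. The operator $\widehat V_i^0G_{i+1}$ annihilates constants, so $\E F(\eta,\eta')=0$ for independent samples. The mixed differences of $F$ are at most $C_\theta\iota_i^2$, by Lemma \ref{lem:influence}, \eqref{eq:product} and \eqref{eq:trunc}. Lemma \ref{lem:poisson} now gives $|\E_0A(N_{i+1}^0)|\le C_\theta\sigma_i^2$, and we sum using \eqref{eq:scales}.
\end{proof}

\subsection{Induction over scales}\label{sec:induction}
We differentiate in $t$ by finite differences. Let $\tau=n^{-A_0}$, where the integer $A_0$ is large compared with the exponent in \eqref{eq:crude}, and restrict $t$ to multiples of $\tau$. Couple $\eta_{t+\tau}$ to $\eta_t$ by independent thinning where the intensity decreases, and by adding independent Poisson points where it increases. For a family $Y=Y^t(\eta_t)$, put
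\[
Y^+=Y^{t+\tau}(\eta_{t+\tau}),\qquad\cD Y=\tau^{-1}\E\,[\,Y^+-Y\mid\eta_t\,].
\]
The operation $\cD$ preserves the range of dependence on the sample. It satisfies
\begin{gather}
\E_tY^t-\E_0Y^0=\tau\sum_{t'<t}\E\,\cD Y^{t'},\label{eq:ftc}\\
\cD(YZ)=(\cD Y)Z+Y\cD Z+\tau^{-1}\E\,[\,(Y^+-Y)(Z^+-Z)\mid\eta_t\,].\label{eq:leibniz}
\end{gather}
We write $\langle V\rangle_{j,x}=(\E\|V\|_{j,x}^2)^{1/2}$.

\begin{lemma}\label{lem:induction}
If $M$ is large and $\theta$ is small, there is a constant $K$, depending on $\theta$, with the following property. Put $e_0=C_\theta$ and $e_{j+1}=C_MKv_j+C_\theta\sigma_j^2$, for suitable constants independent of $K$. For large $n$, uniformly in $j\le J$, $x_0$ and $t$:
\begin{enumerate}
\item[(a)] W.o.p.\ $\|V_j^t\|_{j,x}\le v_j$ for all $x$.
\item[(b)] $\|\beta_j\|_{j,B(x,R_j)}\le e_j$ and $\langle\cD N_j^t\rangle_{j,x}\le e_jw_j(x)$ for all $x$.
\item[(c)] $\langle\cD V_j^t\rangle_{j,x}\le Kw_j(x)$ for all $x$.
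\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, simultaneously for all base points. The failure probabilities in (a) will only add from one scale to the next.

\paragraph{A sufficient condition for (b).}
Suppose that $\langle\cD\widetilde N_j^t\rangle_{j,x}\le e\,w_j(x)$ for all $x,x_0,t$. Since $\E_0b(\widetilde N_j^0)=0$, identity \eqref{eq:ftc} gives $\beta_j=\tau\sum_{t<1}\E b(\cD\widetilde N_j^t)$. The left side does not depend on the base point, so we may take $x_0=x$, for which $w_j(x)=R_j$. Then \eqref{eq:moments} gives $\|\beta_j\|_{j,B(x,R_j)}\le Ce$. For an arbitrary base point,
\[
\cD N_j^t=\cD\widetilde N_j^t+\big(\beta_j-\E b(\cD\widetilde N_j^t)\big)\cdot\nabla .
\]
Hence (b) holds with $e_j=Ce$.

\paragraph{The first scale.}
The counterterm has norm $O(C_\theta\eps)$ by Lemma \ref{lem:first}(3), so (a) follows from Lemma \ref{lem:first}(1). At any scale $j$, the number $\nu$ of points added to or removed from $B=B(x,10R_j)$ in one step satisfies
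\begin{equation}\label{eq:changes}
\E[\nu\mid\eta_t]\le C\tau w_j(x)\big(nR_j^d+|\eta_t\cap B|\big),\qquad\E[\nu^2\mid\eta_t]\le\E[\nu\mid\eta_t]+\E[\nu\mid\eta_t]^2 .
\end{equation}
Together with Lemma \ref{lem:first}(2), this gives $\langle\cD W^t\rangle_{0,x}\le C_\theta w_0(x)$. Thus (b) holds at scale $0$.

\paragraph{Statement (b) at scales $i\le j$ implies (c) at scale $j$.}
We have $\cD V_j^t=\sum_{i\le j}S_{i,j}\cD N_i^t$, and the term $i=j$ is bounded by (b). Let $i<j$ and $|f|_{j,B(x,2R_j)}\le1$. Put $\tilde f=S_if$ and $Z=b(\cD N_i^t)$. By Lemma \ref{lem:taylor},
\[
(\cD N_i^t)f(z)=Z(z)\cdot\nabla\tilde f(z)+O\big(\|\cD N_i^t\|_{i,z}\big)\qquad\text{on }B(x,1.6R_j).
\]
By Minkowski's inequality, the remainder contributes at most $Ce_iw_j(x)$ to $\langle S_{i,j}\cD N_i^t\rangle_{j,x}$. By \eqref{eq:prescribed}, we have $\E Z=\beta_i$, so the mean of $Z$ contributes at most $Ce_iR_j$. This is where the counterterm is needed.

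It remains to treat $Z-\E Z$. Rescale $B(x,1.6R_j)$ by $R_j^{-1}$, and let $\bar Z$ be the rescaled field $Z-\E Z$, extended by zero. Put $\varrho=R_i/R_j$ and $s=e_iw_j(x)/R_i$. The values of $\bar Z$ have $L^2$ norm at most $Cs$, and they are independent at distances above $2\varrho$. Its Fourier transform therefore satisfies $\E|\mathcal F\bar Z(\xi)|^2\le Cs^2\varrho^d$ and $\int\E|\mathcal F\bar Z|^2\le Cs^2$. Since $d\ge2$,
\[
\E\|\bar Z\|_{H^{-5/4}}^2\le Cs^2\Big(\varrho^d\int_{|\xi|\le1/\varrho}(1+|\xi|)^{-5/2}d\xi+\varrho^{5/2}\Big)\le Cs^2\varrho^2 .
\]
The field $\bar Z$ is integrated against $\nabla\tilde f$ times the rescaled kernel of $S_{i,j}$, or times the gradient of this kernel. By Lemma \ref{lem:taylor}, these products have bounded support and $C^{1,1/2}$ norm at most $CR_j$, uniformly in $f$. The same bound then holds in $H^{5/4}$. The contribution is thus at most $CR_js\varrho=Ce_iw_j(x)$.

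Summing over $i$ and using \eqref{eq:scales},
\[
\langle\cD V_j^t\rangle_{j,x}\le Cw_j(x)\sum_{i\le j}e_i\le(C_\theta+C_M\theta K)\,w_j(x).
\]
We take $\theta$ so small that $C_M\theta\le1/2$, and then $K=2C_\theta$. This proves (c). It also shows that $\sum_ie_i$ is bounded by a constant depending on $\theta$.

\paragraph{Statements (a) and (c) at scale $j$ imply (b) at scale $j+1$.}
Apply \eqref{eq:leibniz} to $\widehat V_j^tG_{j+1}\widehat V_j^t$. By (a) at $t$ and at $t+\tau$, together with \eqref{eq:crude}, the quantity $\langle\cD\widehat V_j^t-\cD V_j^t\rangle_{j,z}$ is smaller than every power of $1/n$. By (c), \eqref{eq:product} and \eqref{eq:trunc}, the first two terms in \eqref{eq:leibniz} then contribute at most $C_MKv_jw_{j+1}(x)$.

In the third term, each of the two increments has local norm at most $C_\theta\iota_j\nu+n^{C_M}\tau$, by Lemma \ref{lem:influence} and \eqref{eq:crude}. Here $\nu$ is as in \eqref{eq:changes}, at scale $j+1$. This term therefore contributes at most
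\[
C_\theta\iota_j^2\,nR_{j+1}^d\,w_{j+1}(x)+n^{C_M}\tau\le C_\theta\sigma_j^2w_{j+1}(x).
\]
This verifies the sufficient condition for (b).

\paragraph{The statements at scales up to $j$ imply (a) at scale $j+1$.}
By \eqref{eq:prescribed} and (b), we have $|\E_tb(V_j^t)|\le\sum_ie_i\le C_\theta$. By \eqref{eq:ftc}, (c) and Lemma \ref{lem:homog}, we have $|\E_tA(V_j^t)|\le C_\theta\ell$, because $w_j\le2\ell$. Let $|f|_{j+1,B(x,2R_{j+1})}\le1$. On the event in (a), Lemma \ref{lem:taylor} gives, for $z\in B(x,1.6R_{j+1})$,
\begin{align*}
|V_j^tf(z)|&\le CM^{-1/2}v_j+CR_{j+1}|b(V_j^t)(z)|+C|A(V_j^t)(z)|\\
&\le CM^{-1/2}v_j+C_\theta\big(F_j(z)+\ell\big).
\end{align*}
The norm $\|S_{j+1}g\|_{j+1,B(x,R_{j+1})}$ is at most $C$ times the average of $|g|$ over $B(x,1.6R_{j+1})$. So \eqref{eq:average} and \eqref{eq:crude} give, w.o.p.\ and for all $x$,
\[
\|V_{j+1}^t\|_{j+1,x}\le\big(CM^{-1/2}+C_Mv_j\big)v_j+C_\theta(\delta_j+\ell).
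\]
We choose $M$, and then $\theta$, so that the first bracket is at most $1/4$. Since $v_j\le2v_{j+1}$ and $\delta_j+\ell=o(v_j)$, the right side is at most $v_{j+1}$.
\end{proof}

\subsection{The limiting drift}
We now return to the original $C^2$ function $p$. Cover $\TT$ by $O(\ell^{-d})$ balls of radius $\ell$, and apply Lemma \ref{lem:induction} with $t=1$ near each. For the flow of Definition \ref{def:flow}, this gives
\begin{equation}\label{eq:output}
\|V_j\|_{j,x}\le v_j\ \text{ for all $x$ and $j\le J$, w.o.p.},\qquad\|\beta_{j+1}\|_\infty\le C_\theta(v_j+\sigma_j^2).
\end{equation}
The expected drift is therefore bounded. To identify it, we need a better estimate at the first few scales.

\begin{lemma}\label{lem:drift}
We have $\sum_{j=1}^J\|\beta_j\|_\infty\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:output}, the terms with $j>j_0$ sum to at most $C_\theta2^{-j_0}+o(1)$. It suffices to show that $\beta_{j+1}(x_0)\to0$ for each fixed $j$, uniformly in $x_0$. In this proof constants may depend on $j$ and $\theta$, and everything takes place in the ball $B=B(x_0,C\eps)$.

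By \eqref{eq:output}, we may drop the truncations. Then $b(V_{i+1})=(S_{i+1}-V_iG_{i+1})b(V_i)$, and so $b(N_{j+1})(x_0)=Yb(W)$, where
\[
Yg=-\big(V_jG_{j+1}(S_j-V_{j-1}G_j)\cdots(S_1-V_0G_1)g\big)(x_0).
\]
By Lemma \ref{lem:first}(2), the random functional $Y$ satisfies
\[
|Yg|\le C\|g\|_\infty,\qquad|(D_yY)g|\le Ck^{-1}\|g\|_\infty,\qquad Y1=0 .
\]
Write $b(W)=\eps a\,m$, where $\eps m(z)$ is the mean displacement of a step of $P$ from $z$. Then $|m|\le C$ and $|D_ym|\le C/k$. Moreover $\E\sup_B|m|\to0$ by Lemma \ref{lem:regular}.

Replacing $p$ by $p(x_0)$ in $a,Q,H$ changes $Y$ by $O(\eps)$ in norm, and changes $a$ by a factor $1+O(\eps)$. As $\eps a=O(1/\eps)$, this changes $\E Yb(W)$ by $O(\E\sup_B|m|)=o(1)$. We make this replacement. It remains to prove that
\begin{equation}\label{eq:goal}
\E\,Ym=o(\eps).
\end{equation}
By Lemma \ref{lem:first}(3), the function $\E m$ is constant on $B$ up to an error $o(\eps)$. Hence
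\begin{equation}\label{eq:meanmean}
Y'(\E m)=o(\eps)\quad\text{for every deterministic functional $Y'$ of norm $O(1)$ with }Y'1=0 .
\end{equation}
If $\eps\ge k^{-3/4}$, then Lemma \ref{lem:poisson}(2) gives $\E Ym=(\E Y)(\E m)+O(1/k)$, and \eqref{eq:goal} follows.

Suppose that $\eps<k^{-3/4}$. Let $\E_0$ refer to the constant intensity $np(x_0)$, and let $\mathcal R$ be the likelihood ratio of the true law to this one on $B$. Then
\[
\E_0(\mathcal R-1)^2=\exp\Big(n\int_B\frac{(p-p(x_0))^2}{p(x_0)}\Big)-1\le Ck\eps^2 .
\]
By reflection in $x_0$, we have $\E_0Ym=0$, and also $\E_0m=0$. Writing $\bar Y=Y-\E_0Y$, we get
\[
\E\,Ym=(\E_0Y)(\E m)+\E_0\big[(\mathcal R-1)\,\bar Ym\big].
\]
By \eqref{eq:meanmean} and Cauchy--Schwarz, it is enough to show that $\E_0|\bar Ym|^2=o(1/k)$.

Put $s=k^{-1/(4d)}$. For fixed $z$ and $u\le\bar r$, the sum
\[
Z(z,u)=\frac1{k\eps}\sum_{y\in\eta\cap B(z,u)}(y-z)
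\]
has mean zero under $\E_0$, variance $O(1/k)$, and summands of size $O(1/k)$. If $(z,u)$ moves by at most $Cs\eps$, the increment has variance $O(s/k)$. Apply Bernstein's inequality on a net of centers and radii of mesh $\eps/k$. The net has $k^{O(1)}$ elements, and with probability $1-O(k^{-2})$ each shell of width $C\eps/k$ around one of its spheres contains $O(\log k)$ points. The resulting bounds therefore hold for all $(z,u)$. Up to ties, which lie in one such shell, $m(z)$ equals $Z(z,u)$ with $u$ the $k$NN radius of $z$. This radius is a $1$-Lipschitz function of $z$. With probability $1-O(k^{-2})$, we conclude that
\[
\sup_B|m|\le C\sqrt{\frac{\log k}k},\qquad|m(z)-m(z')|\le C\sqrt{\frac{s\log k}k}\quad\text{for }|z-z'|\le s\eps .
\]
Partition $B$ into $O(s^{-d})=O(k^{1/4})$ cells $B_i$ of diameter at most $s\eps$, and approximate $m$ by a constant on each. By Lemma \ref{lem:poisson}(1), we have $\E_0|\bar Y1_{B_i}|^2\le C/k$. Therefore
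\[
\big(\E_0|\bar Ym|^2\big)^{1/2}\le Ck^{1/4}\frac{\sqrt{\log k}}k+C\sqrt{\frac{s\log k}k}+\frac Ck=o(k^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Proposition \ref{prop:main}]
We work on the events of Lemma \ref{lem:regular}, \eqref{eq:average} and \eqref{eq:output}, where no truncation is active. For $j<J$, put $\Phi_{j+1}=\Phi_j(I-G_{j+1}V_j)$. This operator has reach at most $2R_j+R_{j+1}/2\le R_{j+1}$. The first claim follows from \eqref{eq:first} and \eqref{eq:newton}.

For $j\le J$ we have $|f|_j\le C[f]_{R_j}$, so the bound on $V_j$ holds with $\bar v_j=Cv_j$. To bound $\Phi_j$, put $f_j=f$ and $f_i=f_{i+1}-G_{i+1}V_if_{i+1}$, so that $\Phi_jf=\Phi_0f_0$. Then
\[
R_i|f_i|_i\le(1+C_Mv_i)R_{i+1}|f_{i+1}|_{i+1},\qquad\|f_i-f_{i+1}\|_\infty\le C_Mv_iR_{i+1}^2|f_{i+1}|_{i+1}.
\]
Since $\sum v_i\le3\theta$, it follows that $R_i|f_i|_i\le C_MR_j|f|_j$. We also have $\|\Phi_0f_0-f_0\|_\infty\le C_\theta R_0^2|f_0|_0$. Summing gives $\|\Phi_jf-f\|_\infty\le C_\theta R_j^2[f]_{R_j}$.

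At the last scale, \eqref{eq:crude} gives $|b(N_J)|\le C_Mv_{J-1}^2/R_J$. Together with \eqref{eq:average}, this yields
\[
b(V_J)=\sum_{i<J}S_{i,J}\beta_i+O\Big(C_M\frac{\delta_{J-1}+v_{J-1}^2}{R_J}\Big)=2\nabla\log p+o(1).
\]
The second equality uses Lemmas \ref{lem:first}(3) and \ref{lem:drift}, the bounds \eqref{eq:scales}, and $R_J\ge\ell/M$. Subtracting from $f$ its tangent plane at each point gives
\begin{equation}\label{eq:last}
|V_Jf-b(V_J)\cdot\nabla f|\le Cv_J\big(\|D^2f\|_\infty+R_J\|D^3f\|_\infty\big).
\end{equation}
Since $v_J\to0$ and $R_J\to0$, the third claim follows.

For $j>J$, set $\Phi_j=\Phi_J$ and $V_j=V_J$. The quantity $R^2[f]_R$ increases with $R$, so the bound on $\Phi_j$ persists. By \eqref{eq:last}, the bound on $V_j$ holds with $\bar v_j=C(R_j+v_J)$. There are at most $\Lambda$ such scales and $\Lambda v_J\to0$. This gives the stated bound on the sum of the $\bar v_j$.
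\end{proof}

\section{Proofs from Section \ref{sec:using}}\label{app:using}
The ratio $M$ is now fixed, and constants $C$ may depend on it but not on $\theta$. Let $s_j$ be the kernel of $S_j\cdots S_0$. For a probability vector $\pi$ on the sample, put
\[
\nu=\sum_x\pi(x)p(x)^{-2/d}\delta_x,\qquad u_j=s_j*\nu .
\]
We compare consecutive smoothings using the test function $f_z=G_{j+1}s_j(\cdot-z)$. It satisfies
\[
\Delta f_z=s_j(\cdot-z)-s_{j+1}(\cdot-z),\qquad[f_z]_{R_j}\le CR_j^{-d},\qquad\|f_z\|_\infty\le CR_j^{2-d}.
\]
Proposition \ref{prop:main} therefore gives
\begin{equation}\label{eq:compare}
|u_j(z)-u_{j+1}(z)|\le C\bar v_jR_j^{-d}\,\nu\big(B(z,R_{j+1})\big)+|\pi(L_n\Phi_jf_z)| .
\end{equation}
The function $\Phi_jf_z$ is supported in $B(z,R_{j+1})$ and is bounded by $C_\theta R_j^{2-d}$.

\subsection{Proof of Theorem \ref{thm:pi}}
\begin{proof}
We first prove boundedness and equicontinuity near a point $y_0$, in both settings. Fix $t_0\le1/100$ such that $p$ is positive and $C^2$ near the closure of $B(y_0,20t_0)$. In the Euclidean setting, extend $p$ from this ball to a positive $C^2$ function on the torus, and couple the two Poisson samples so that they agree on the ball. W.o.p.\ the two graphs have the same edges into and out of $B(y_0,10t_0)$. In particular, no long edge $x\to y$ enters this ball, because $B(x,|x-y|)$ would contain a ball of radius $\bar r$ next to $y$, and that ball has more than $k$ points. Hence \eqref{eq:compare} and Lemma \ref{lem:smooth} apply there.

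For stationary $\pi$, the last term in \eqref{eq:compare} vanishes. For $R_j\le t_0$, let $m_j$ be the supremum of $u_j$ on $B(y_0,2t_0+4R_j)$. Since $\nu(B(z,R_{j+1}))\le\int_{B(z,2R_{j+1})}u_{j+1}$, we have $|u_j-u_{j+1}|\le C\bar v_jm_{j+1}$ on this ball. Thus $m_j\le(1+C\bar v_j)m_{j+1}$. At the largest scale below $t_0$ we have $m_j\le Ct_0^{-d}$. All the $m_j$ are therefore bounded by a constant independent of $\theta$ and $n$.

Let $\theta<t_0$, and let $j_*$ be the largest index with $R_{j_*}\le\theta$. Summing the differences gives
\[
|u_0-u_{j_*}|\le C\theta\qquad\text{on }B(y_0,2t_0).
\]
The function $u_{j_*}$ has Lipschitz constant at most $C_\theta$.

It remains to compare $u_0$ with $n\pi$. By \eqref{eq:stationary}, we have $n\pi(y)\le(n/k)\pi(B(y,\bar r))\le C_\theta$ on $B(y_0,2t_0)$. The vector $n\pi$ is fixed by the transpose of $P_n$. So Lemma \ref{lem:smooth}, with $m$ large, bounds its oscillation on balls of radius $R_0$ by $\theta$. The cube counts of Lemma \ref{lem:regular} give $|n^{-1}\sum_xs_0(y-x)-p(y)|\le\theta/C_\theta$ w.o.p. Hence
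\[
|u_0(y)-p(y)^{1-2/d}n\pi(y)|\le C\theta\qquad\text{for all sample points }y\in B(y_0,t_0).
\]
Thus, w.o.p., $n\pi$ is within $C\theta$ of a function that is bounded by $C$ and has Lipschitz constant at most $C_\theta$. We transfer this statement to $X_n$, apply Borel--Cantelli, and let $\theta\to0$ along a sequence. A finite covering gives the second claim, and its analog on all of $\TT$.

On the torus, every subsequence of $n\pi_n$ therefore has a further subsequence that converges uniformly to a continuous function $F$. Along it, $\pi_n$ converges weakly to $Fp\,dx$. By stationarity and \eqref{eq:graphconv}, we have $\int(\cL f)Fp\,dx=0$ for every $f\in C^3$. Since $C^3$ is a core, $Fp\,dx$ is invariant for the diffusion. The unique invariant density is $p^{2+2/d}/\int p^{2+2/d}$, which identifies $F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectrum}}
\begin{proof}
We first show that the functions $(1-L_n)^{-1}g$, for arbitrary $g:X_n\to[-1,1]$, are asymptotically equicontinuous. Fix $x\in X_n$, and let $\pi$ be the row of $(1-L_n)^{-1}$ indexed by $x$. Then $\pi(L_nu)=\pi(u)-u(x)$. Integrating \eqref{eq:compare} over $z$ gives
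\[
\|u_j-u_{j+1}\|_{L^1}\le C\bar v_j+C_\theta R_j^2 .
\]
Fix $t\le\theta$ with $C_\theta t^2\le\theta$, and let $j_*$ be the largest index with $R_{j_*}\le t$. Then $\|u_0-u_{j_*}\|_{L^1}\le C\theta$.

Let $E_n$ extend functions from $X_n$ to $C(\TT)$, using a partition of unity subordinate to the open sets $B(y,\bar r)\setminus(X_n\setminus\{y\})$ for $y\in X_n$. This extension interpolates, and it has norm one. For fixed $m$, we have $\pi(g)=\pi(P_n^mg)+O(m\eps^2)$. Choose $m$ so large that, by Lemma \ref{lem:smooth}, the function $\bar g=p^{2/d}E_nP_n^mg$ has oscillation at most $C\theta$ on balls of radius $R_0$. Then
\[
\pi(g)=\int\bar g\,u_0+O(\theta)=\int\bar g\,u_{j_*}+O(\theta)=\pi\big(p^{-2/d}\,(s_{j_*}*\bar g)\big)+O(\theta).
\]
The functions $p^{-2/d}(s_{j_*}*\bar g)$ do not depend on $x$. They lie in a compact subset of $C(\TT)$ that depends only on $\theta$, and the convergence in Theorem \ref{thm:walk} is uniform on compact sets. For large $n$, all the functions $E_n(1-L_n)^{-1}g$ are therefore within $C\theta$ of a fixed compact set.

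Since $\theta$ is arbitrary, the finite rank operators $K_ng=E_n(1-L_n)^{-1}(g|_{X_n})$ map the unit ball of $C(\TT)$ into a common precompact set. That is, they are collectively compact. By Theorem \ref{thm:walk}, they converge strongly to $(1-\cL)^{-1}$. For such a sequence, each nonzero eigenvalue of the limit is approached by eigenvalues of the same total algebraic multiplicity, there are no other nonzero limit points of eigenvalues, and the normalized eigenvectors approach the limiting eigenspace in norm. This is the main result of \cite[Chapter 4]{An}, applied to graph Laplacians with a fixed kernel in \cite{LBB}. The nonzero eigenvalues of $K_n$ are the numbers $1/(1-\lambda)$ for the eigenvalues $\lambda$ of $L_n$, with the same multiplicities, and its eigenvectors restrict to those of $L_n$. The theorem follows.
\end{proof}

\end{document}
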